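# On the Stability of Group-Wise ℓ_p Regularization: Sharp Rates and the Transition at p = 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Group bridge regression adds the penalty $\lambda\sum_g\|x_g\|_2^p$ to the squared loss. Pham proved that it is uniformly stable for $1<p\le 2$, with a constant that diverges like $1/(p-1)$. We strengthen this theorem in two ways. First, we prove a pointwise stability inequality for every sample and every $1\le p\le2$. Its worst case is exactly Pham's bound, while its average over the sample does not depend on $p-1$. Second, we determine up to constant factors the worst-case on-average stability, which equals the expected generalization gap. This result includes the group Lasso and the nonconvex penalties with $p<1$. It assumes only bounded data and a mild lower bound on the sample size, and it involves neither the dimension nor the number of groups. In the convex range, the factor $1/(p-1)$ is replaced by $1/\sqrt{p-1}$, which saturates as $p\to1$. Below $p=1$ the rate changes from $1/n$ to $1/\sqrt n$. We give matching lower bounds for both on-average and uniform stability.

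*Keywords:* ℓ_p regularization, algorithmic stability, generalization, group bridge regression, group Lasso, nonconvex penalties, lower bounds

## 1. Introduction

A penalty on the coefficients is the usual way to make a high-dimensional linear predictor generalize. We study the estimator

$$x_{\mathbf z}\in\arg\min_{x\in\mathbb R^d}\ \frac1{2n}\sum_{i=1}^n(y_i-a_i^Tx)^2+\lambda P(x),\qquad P(x)=\sum_{g=1}^G\|x_g\|^p. \tag{1}$$

Here $x=[x_1;\dots;x_G]$ is divided into disjoint groups, $\|\cdot\|$ is the Euclidean norm, and $0<p\le2$. The case $p=2$ is ridge regression and $p=1$ is the group Lasso [2]. Following Pham [1], we call the family group bridge regression. The name goes back to [3], which uses concave exponents and a different norm within groups.

Algorithmic stability [4] explains generalization by the insensitivity of an estimator to one observation. Pham [1], extending Wibisono *et al.* [5], proved that (1) is uniformly stable for $1<p\le2$. Related results for non-Euclidean regularizers appear in [7, 8]. The passage from uniform stability to tail bounds has since been sharpened [9, 10], and its last logarithmic factor was recently removed [11]. These results give no useful guarantee as $p\to1$, because sparse methods are not uniformly stable [6].

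The expected generalization gap equals a smaller quantity, the on-average stability [4, 12]. The known ways of bounding it have different limitations:

- Smoothness of the loss improves the dependence on $\lambda$ but retains the factor $1/(p-1)$ [13, Ch. 13].
- Exp-concavity gives the rate $1/n$ for convex problems, at the price of a factor $d$ [14, 15].
- Dimension-free uniform convergence gives $n^{-1/2}$ [16, 17].
- Localized bounds for ℓ_p multiple kernel learning [18] use assumptions on the spectra and correlations of the groups.

In this work we refine Pham's theorem sample by sample, and then find the exact order of the on-average stability on both sides of $p=1$. The main step is geometric. For every data distribution, the near-minimizers of the penalized risk lie close to a subspace with at most one direction per group. The dimension of this subspace is bounded independently of $d$ and $G$. For $p<1$, nonconvexity adds only a term of order $1-p$ to the squared distance.

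We combine this fact with several known devices. These are counting active groups through optimality conditions [19], data-dependent norms [14, 15], localization [20], and the entropy of convex hulls, which was applied to the Lasso in [21].

Section 2 states the stability bounds. Section 3 gives the lower bounds and compares the rates with earlier ones. Section 4 concludes, and the appendices contain the proofs.

## 2. Algorithmic Stability for 0 < p ≤ 2

Observations $(a,y)$ satisfy $\|a\|^2\le\kappa$ and $|y|\le Y$. The loss is $V(t,y)=\frac12(t-y)^2$. We write $R(x)$ for the risk and $R_{\mathbf z}(x)$ for the empirical risk on $\mathbf z=((a_i,y_i))_{i\le n}$. The sample $\mathbf z^j$ is obtained by replacing the $j$th observation with $(a',y')$. Minimizers are always global, and ties may be broken by any measurable rule. Put

$$B=\frac{Y^2}2,\qquad K=\frac{\kappa}{Y^2}\Big(\frac B\lambda\Big)^{2/p},\qquad L=Y(1+\sqrt K),\qquad \varepsilon=\frac Kn .$$

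Comparison with $x=0$ gives $\|x_{\mathbf z}\|\le(B/\lambda)^{1/p}$. Predictions are therefore at most $Y\sqrt K$ in absolute value, and the loss is $L$-Lipschitz on this range.

The *uniform stability* $\beta$ is the supremum of $|V(a^Tx_{\mathbf z},y)-V(a^Tx_{\mathbf z^j},y)|$ over samples, replacements and test points. When the sample and the replacement are i.i.d., the *on-average stability* is

$$\gamma=\frac1n\sum_{j=1}^n\mathbb E\big[V(a_j^Tx_{\mathbf z^j},y_j)-V(a_j^Tx_{\mathbf z},y_j)\big]=\mathbb E\big[R(x_{\mathbf z})-R_{\mathbf z}(x_{\mathbf z})\big]. \tag{2}$$

The second equality holds because $\mathbf z^j$ has the law of $\mathbf z$ and is independent of $(a_j,y_j)$. Clearly $\gamma\le\beta$.

The result that we improve is the following.

**Theorem 2.1** (Pham [1, Theorem 2.2]). *For $1<p\le2$,*

$$\beta\le\frac{4L^2\kappa}{n\lambda p(p-1)}\Big(\frac\lambda B\Big)^{\frac{p-2}p}=\frac{8L^2K}{np(p-1)}.$$

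In [1], $L$ is taken to be the length of the label range. That choice requires predictions to remain in the label range. We use the value above, and Theorem 3.1 shows that its order is needed in general.

Our first result identifies the observations that can cause instability.

**Theorem 2.2.** *Let $1\le p\le2$. For every sample $\mathbf z$ there is a function $h:\mathbb R^d\to[0,\infty]$ such that, for all $j$, all replacements $(a',y')$ and all test points $(a,y)$,*

$$|V(a^Tx_{\mathbf z},y)-V(a^Tx_{\mathbf z^j},y)|\le\frac{2L^2}n\sqrt{h(a)}\Big(\sqrt{h(a_j)}+\sqrt{h(a')}\Big). \tag{3}$$

*The right side is read as $\infty$ if one of these values of $h$ is infinite. Moreover,*

$$\frac1n\sum_{i=1}^nh(a_i)\le80K,\qquad\text{and, if }p>1,\qquad \sup_{\|a\|^2\le\kappa}h(a)\le\frac{2K}{p(p-1)}. \tag{4}$$

The second bound in (4) recovers Theorem 2.1 with the same constant. Suppose instead that the three points in (3) are each drawn uniformly from the sample. Then the first bound shows that the mean absolute change in loss is at most $320L^2K/n$. This holds for every data set, including at $p=1$.

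For i.i.d. data we obtain the exact order. Write $\Lambda=\log(eK)$ and assume

$$K\ge1,\qquad n\ge K\Lambda^3. \tag{5}$$

The first condition can always be arranged by enlarging $\kappa$. With the convention $1/0=\infty$, define

$$D_0=\min\Big\{K,\ \frac1{\sqrt{|p-1|}},\ \varepsilon^{-1/3}\Big\},\qquad D=\begin{cases}D_0,&p\ge1,\\ \max\{D_0,\Lambda\},&p<1,\end{cases}$$

and

$$\Psi(s)=\varepsilon s+\sqrt{(1-p)_+\,\varepsilon s}.$$

**Theorem 2.3.** *There is an absolute constant $C$ with the following property. Let $0<p\le2$ and assume (5). For every group structure and every data distribution,*

$$0\le\gamma\le CB\,\Psi(D). \tag{6}$$

*Furthermore, let $x^*$ minimize $R+\lambda P$. For every $t\ge0$, with probability at least $1-e^{-t}$,*

$$0\le\big[R(x_{\mathbf z})-R_{\mathbf z}(x_{\mathbf z})\big]-\big[R(x^*)-R_{\mathbf z}(x^*)\big]\le CB\,\Psi(D+t). \tag{7}$$

*On the same event, the excess penalized risk of $x_{\mathbf z}$ is at most $CB\,\Psi(D+t)$.*

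The term subtracted in (7) is the sampling error of a fixed predictor, and it has mean zero. Thus (7) controls the part of the generalization gap that is caused by fitting the data. Theorems 2.2 and 2.3 are proved in Appendices A and B.

## 3. Optimality of the Bounds

### 3.1. Lower bounds

**Theorem 3.1.** *For each $p_0\in(0,1]$ there are $c,K_0>0$, depending only on $p_0$, such that the following holds. Suppose that $p_0\le p\le2$, $K\ge K_0$, $G\ge K$, and (5) holds. Then, for any group sizes:*

*(a) some finitely supported distribution has $\gamma\ge cB\,\Psi(D)$;*

*(b) $\beta\ge cBK\min\{1,\varepsilon/(p-1)_+\}$.*

The proof is in Appendix C. Part (a) matches (6). Part (b) matches the smaller of Theorem 2.1 and the trivial bound $4BK$. In this range of parameters, therefore,

$$\sup_{\text{distributions}}\gamma\ \asymp\ B\Big(\varepsilon D+\sqrt{(1-p)_+\varepsilon D}\Big),\qquad \beta\ \asymp\ BK\min\Big\{1,\frac\varepsilon{(p-1)_+}\Big\}.$$

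In particular, the order of Theorem 2.1 cannot be improved by a bound that is uniform over all observations.

### 3.2. Discussion

- *The convex range.* Theorem 2.1 gives $\gamma\lesssim BK\varepsilon/(p-1)$. The smooth-loss argument of [13] improves this to $B\varepsilon/(p-1)$ when that ratio is small, and [16] gives $B\sqrt\varepsilon$ up to logarithms. The true worst-case order is
$$B\min\Big\{\frac{\varepsilon}{\sqrt{p-1}},\ K\varepsilon,\ \varepsilon^{2/3}\Big\}.$$
This agrees with the smooth-loss bound when $p$ is bounded away from 1. Near $p=1$ it improves on all three earlier bounds by a power of $\varepsilon$.

- *Fixed regularization.* For fixed $K\ge K_0$, the worst-case gap has order $1/n$ uniformly over $1\le p\le2$, although the group Lasso has $\beta\asymp BK$. For each fixed $p<1$ it has order $n^{-1/2}$.

- *The transition.* When $K\Lambda^3\le n\le K^4$, there are three regimes:

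| Exponent | Worst-case order of $\gamma/B$ |
|---|---|
| $p\ge1+\varepsilon^{2/3}$ | $\varepsilon/\sqrt{p-1}$ |
| $1-\varepsilon^{2/3}\le p\le1+\varepsilon^{2/3}$ | $\varepsilon^{2/3}$ |
| $p\le1-\varepsilon^{2/3}$ | $\sqrt\varepsilon\,\big((1-p)^{1/4}+\sqrt{(1-p)\Lambda}\big)$ |

- *Tail bounds.* The loss of $x^*$ is at most $4BK$ and has mean at most $B$. Bernstein's inequality and (7) thus give, for $1\le p\le2$ and $t\ge1$,
$$|R(x_{\mathbf z})-R_{\mathbf z}(x_{\mathbf z})|\le CB(\sqrt{\varepsilon t}+\varepsilon t)$$
with probability at least $1-3e^{-t}$. Combining Theorem 2.1 with [11] gives the larger order $B(\sqrt{K\varepsilon t}+K\varepsilon t/(p-1))$.

- *Scope.* We do not determine the rate for $n<K\Lambda^3$, and the lower bound is not uniform as $p\to0$. For $p<1$ we make no claim about local minimizers.

## 4. Conclusion

The factor $1/(p-1)$ in the uniform stability of group bridge regression is necessary, but on any given sample it disappears after averaging. The expected generalization gap is governed by the effective number of groups $D$, which stays finite at $p=1$. The resulting rate is sharp jointly in the sample size, the regularization parameter and the exponent, for convex and nonconvex penalties.

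## Appendix A. Proof of Theorem 2.2

We use one normalization in all the appendices. Divide $x$ by $(B/\lambda)^{1/p}$, multiply $a$ by $(B/\lambda)^{1/p}/Y$, divide $y$ by $Y$, and divide the objective by $B$. Then $\|a\|^2\le K$ and $|y|\le1$. The loss and the objectives become

$$\ell_x(a,y)=(y-a^Tx)^2,\qquad F(x)=\mathbb E\ell_x+P(x),\qquad F_{\mathbf z}(x)=\widehat{\mathbb E}\ell_x+P(x),$$

where $\widehat{\mathbb E}$ is the sample average. Losses in the original units are $B$ times the normalized ones. Put $\Sigma=\mathbb Eaa^T$, $\widehat\Sigma=\widehat{\mathbb E}aa^T$ and $\|u\|_\Sigma^2=u^T\Sigma u$.

Both objectives are at most 1 at the origin. Hence all minimizers lie in $X=\{x:P(x)\le1\}$. On $X$ we have $\|x\|^2\le P(x)\le1$, and the loss is $2(1+\sqrt K)$-Lipschitz in the prediction.

**Lemma A.1.** *Let $1\le p\le2$ and $m=\max\{\|u\|,\|v\|\}\le1$. Let $\theta$ be a subgradient of $\|\cdot\|^p$ at $v$, and put $b=\|u\|^p-\|v\|^p-\theta^T(u-v)$. Then:*

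*(i) $b\ge\frac12p(p-1)m^{p-2}\|u-v\|^2$, where the right side is zero if $m=0$;*

*(ii) if $\theta\ne0$, then $v\in\mathbb R\theta$ and $b\ge\frac12\operatorname{dist}(u,\mathbb R\theta)^2$;*

*(iii) if $\|\theta\|\le\frac14$, then $b\ge\frac1{16}\|u-v\|^2$.*

*Proof.* (i) This is the curvature calculation of [1], and it is trivial for $p=1$. For $p>1$, the Hessian at $w\neq0$ is at least $p(p-1)\|w\|^{p-2}I$. The gradient is absolutely continuous on segments, so Taylor's formula applies.

(ii) If $v\neq0$, then $\theta=p\|v\|^{p-2}v$, which gives the first claim. Let $u'$ be the projection of $u$ onto $\mathbb R\theta$. Since $\theta^Tu=\theta^Tu'$, the subgradient inequality applied to $u'$ gives

$$b\ge\|u\|^p-\|u'\|^p\ge\tfrac p2(\|u\|^2-\|u'\|^2).$$

The last step uses that the derivative of $s^{p/2}$ is at least $p/2$ on $(0,1]$.

(iii) We have $b=\|u\|^p-\theta^Tu+(p-1)\|v\|^p$. If $v=0$, then $\theta=0$ or $p=1$, and in either case $b\ge\frac34\|u\|^2$.

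If $v\ne0$, the hypothesis forces $p>1$ and $\|v\|^{p-1}\le\frac14$. When $m^{p-1}\ge\frac12$, we therefore have $m=\|u\|$ and $b\ge m/4\ge\|u-v\|^2/16$. Otherwise put $k=1/(p-1)\ge1$. Then $m^{p-2}\ge2^{k-1}$, so the coefficient in (i) is at least $2^k/(4k)\ge\frac14$. ∎

Call a subspace $H$ *admissible* if it is spanned by unit vectors $v_g$, $g\in\mathcal I$, where $v_g$ is supported on group $g$ and $|\mathcal I|\le64K$. We always write $\Pi$ for the orthogonal projection onto $H^\perp$.

**Lemma A.2.** *Let $1\le p\le2$ and let $x^*$ minimize $F$. There is an admissible $H$ such that, for all $x\in X$, with $\Delta=x-x^*$ and $m_g=\max\{\|x_g\|,\|x_g^*\|\}$,*

$$F(x)-F(x^*)\ge\|\Delta\|_\Sigma^2+\tfrac1{16}\|\Pi\Delta\|^2, \tag{A.1}$$

$$F(x)-F(x^*)\ge\tfrac{p(p-1)}2\sum_gm_g^{p-2}\|\Delta_g\|^2\ge\tfrac{p(p-1)}2\|\Delta\|^2. \tag{A.2}$$

*Proof.* By optimality, $\theta=2\mathbb E[(y-a^Tx^*)a]$ is a subgradient of $P$ at $x^*$. Expanding the square gives

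$$F(x)-F(x^*)=\|\Delta\|_\Sigma^2+\sum_g\big(\|x_g\|^p-\|x_g^*\|^p-\theta_g^T\Delta_g\big).$$

Since $\mathbb E\ell_{x^*}\le1$, Cauchy–Schwarz gives $\|\theta\|^2\le4K$. Hence $\mathcal I=\{g:\|\theta_g\|>\frac14\}$ has at most $64K$ elements. Take $v_g=\theta_g/\|\theta_g\|$. Lemma A.1(ii) on $\mathcal I$ and Lemma A.1(iii) on its complement give (A.1). Lemma A.1(i) gives (A.2). ∎

**Lemma A.3.** *If $S$ is positive definite and $S\succeq\Sigma+c\Pi$ with $c>0$, then $\operatorname{tr}(S^{-1}\Sigma)\le\dim H+\operatorname{tr}\Sigma/c$.*

*Proof.* The matrix $T=\Sigma^{1/2}S^{-1}\Sigma^{1/2}$ satisfies $T\preceq I$. If $e\perp\Sigma^{1/2}H$, then $w=\Sigma^{1/2}e$ lies in $H^\perp$. Therefore

$$e^TTe=\sup_u(2w^Tu-u^TSu)\le\sup_u(2w^T\Pi u-c\|\Pi u\|^2)=e^T\Sigma e/c.$$

Compute the trace in an orthonormal basis adapted to $\Sigma^{1/2}H$. ∎

*Proof of Theorem 2.2.* Apply Lemma A.2 to the empirical distribution of $\mathbf z$, and set

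$$S=\widehat\Sigma+\tfrac1{16}\Pi+\tfrac{p(p-1)}2I,\qquad h(a)=\lim_{\delta\downarrow0}a^T(S+\delta I)^{-1}a.$$

The second bound in (4) is immediate. Lemma A.3 gives $\widehat{\mathbb E}h\le64K+16K$, which is the first.

Let $\Delta=x_{\mathbf z^j}-x_{\mathbf z}$. Add (A.1) for $\mathbf z$ to (A.2) for $\mathbf z^j$. The penalties and the shared observations cancel, so

$$\begin{aligned}\Delta^TS\Delta&\le F_{\mathbf z}(x_{\mathbf z^j})-F_{\mathbf z}(x_{\mathbf z})+F_{\mathbf z^j}(x_{\mathbf z})-F_{\mathbf z^j}(x_{\mathbf z^j})\\&\le\frac{2(1+\sqrt K)}n\big(|a_j^T\Delta|+|a'^T\Delta|\big).\end{aligned}$$

Whenever $h(a)<\infty$, we have $|a^T\Delta|^2\le h(a)\Delta^TS\Delta$. It follows that

$$(\Delta^TS\Delta)^{1/2}\le\frac{2(1+\sqrt K)}n\Big(\sqrt{h(a_j)}+\sqrt{h(a')}\Big).$$

The test loss changes by at most $2(1+\sqrt K)\sqrt{h(a)}\,(\Delta^TS\Delta)^{1/2}$. Since $4B(1+\sqrt K)^2=2L^2$, this proves (3). ∎

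## Appendix B. Proof of Theorem 2.3

In this appendix, $C$ and the constants in $\lesssim$ are absolute. Condition (5) gives

$$D_0\ge1,\qquad \Lambda\le K,\qquad \Lambda\le\varepsilon^{-1/3}. \tag{B.1}$$

For $\eta>0$ write

$$X_\eta=\{x\in X:F(x)\le F(x^*)+\eta\},\qquad\bar\eta=\eta+(1-p)_+,$$

and let $\Delta=x-x^*$.

### B.1. Geometry of the near-minimizers

**Lemma B.1.** *For every $0<p\le2$ and $\eta>0$ there is an admissible $H$ such that all $x\in X_\eta$ satisfy*

$$\|\Delta\|_\Sigma^2\le4\bar\eta,\qquad\|\Pi\Delta\|^2\le40\bar\eta .$$

*Proof.* For $p\ge1$ this follows from (A.1). Let $p<1$, so that $\sum_g\|x_g\|\le P(x)\le1$ on $X$.

*Midpoints.* For $x,x'\in X_\eta$ put $e_g=\|x_g\|^p+\|x_g'\|^p-\|x_g+x_g'\|^p\ge0$. Since $F((x+x')/2)\ge F(x^*)$,

$$\tfrac12\|x-x'\|_\Sigma^2+P(x)+P(x')-2^{1-p}P(x+x')\le2\eta.$$

We have $P(x+x')\le2$ and $2^{1-p}-1\le1-p$. Thus

$$\tfrac12\|x-x'\|_\Sigma^2+\sum_ge_g\le2\bar\eta. \tag{B.2}$$

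Taking $x'=x^*$ proves the first assertion.

*Directions within a group.* Suppose $0<s=\|x_g\|\le s'=\|x'_g\|$. Let $t=\|x_g+x'_g\|$, and let $\phi$ be the angle between $x_g$ and $x'_g$. If $t<s'$, then $e_g\ge s^p\ge s$. If $t\ge s'$, concavity gives $t^p-s'^p\le s^{p-1}(t-s')$. In that case

$$e_g\ge s^{p-1}(s+s'-t)\ge s+s'-t=\frac{2ss'(1-\cos\phi)}{s+s'+t}\ge\frac{s(1-\cos\phi)}2.$$

In both cases $s^2\sin^2\phi\le4se_g$. By (B.2),

$$\operatorname{dist}(x_g,\mathbb Rx'_g)^2\le8\bar\eta\,\|x_g\|. \tag{B.3}$$

For each $g$, choose a point of the compact set $X_\eta$ whose $g$th block has the largest norm. Let $v_g$ be the direction of that block, or any unit vector in the group if the block is zero. Then (B.3) gives $\sum_g\operatorname{dist}(x_g,\mathbb Rv_g)^2\le8\bar\eta$ for all $x\in X_\eta$.

*Groups with small second moment.* The set $\mathcal I=\{g:\mathbb E\|a_g\|^2>1/64\}$ has at most $64K$ elements. For $x\in X_\eta$, let $w$ be its restriction to the other groups. Then $\|w\|_\Sigma\le\frac18\sum_g\|w_g\|\le P(w)/8$.

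If $\eta\le1$, then $\mathbb E\ell_x\le2$, and so

$$-\eta\le F(x-w)-F(x)\le2\sqrt2\,\|w\|_\Sigma+\|w\|_\Sigma^2-P(w)\le-\tfrac12P(w).$$

Hence $\|w\|^2\le P(w)\le2\eta$. This bound is trivial for $\eta>1$.

With $H=\operatorname{span}\{v_g:g\in\mathcal I\}$, we obtain $\|\Pi x\|^2\le10\bar\eta$ on $X_\eta$. Applying this to $x$ and to $x^*$ proves the second assertion. ∎

**Lemma B.2.** *Let $\eta\ge\varepsilon D_0$, and let $(v_g)_{g\in\mathcal I}$ span the subspace $H$ of Lemma B.1. There is a subspace $H_0$ with $\dim H_0\le64D_0$ such that every $x\in X_\eta$ admits a decomposition*

$$\Delta=\Delta^0+\sum_{g\in\mathcal I}\alpha_gv_g+w,\qquad\Delta^0\in H_0,\quad\|\alpha\|_1\lesssim D_0\sqrt{\bar\eta},\quad\|w\|\lesssim\sqrt{D_0\bar\eta}.$$

*Proof.* Write $\Delta=\sum_{g\in\mathcal I}\delta_gv_g+\Pi\Delta$, where $|\delta_g|\le\|\Delta_g\|$. We always place $\Pi\Delta$ in $w$. If $D_0=K$, take $H_0=H$ and $\alpha=0$.

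Otherwise put $\omega=\min\{1,\bar\eta/|p-1|\}$. Then

$$\omega\le\bar\eta D_0^2. \tag{B.4}$$

This is immediate if $D_0=|p-1|^{-1/2}$. If $D_0=\varepsilon^{-1/3}$, it follows from $\bar\eta D_0^2\ge\varepsilon D_0^3=1$.

For $p\le1$ we have $\omega=1$ and $\|\delta\|_1\le2$. By (B.4), we may take $H_0=\{0\}$ and $\alpha=\delta$.

For $p>1$, combine (A.2) with $\|\Delta_g\|\le2m_g$ and $\sum_gm_g^p\le2$ to get

$$\sum_gm_g^{p-2}\|\Delta_g\|^2\le8\omega.$$

Also $D_0^{p-1}\le(p-1)^{-(p-1)/2}\le2$. Divide $\mathcal I$ into three parts.

- Groups with $\|x_g^*\|>1/D_0$. There are at most $D_0^p\le2D_0$ of them, and they do not depend on $x$. Let their vectors $v_g$ span $H_0$.
- Remaining groups with $m_g\le2/D_0$. Here $m_g^{p-2}\ge D_0/4$, so their coefficients satisfy $\sum\delta_g^2\le32\omega/D_0$. Place these terms in $w$.
- Remaining groups with $m_g>2/D_0$. Here $\|\Delta_g\|\ge m_g/2$ and $m_g^{p-1}\ge\frac12$, so $m_g^{p-2}\|\Delta_g\|^2\ge\|\Delta_g\|/4$. Their coefficients satisfy $\sum|\delta_g|\le32\omega\le32\sqrt\omega$, and they form $\alpha$.

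The required bounds follow from (B.4). ∎

### B.2. The local empirical process

Besides symmetrization and Dudley's entropy integral, we use three published results.

**(F1) Entropy of convex hulls** ([22]; [23, Theorem 2.6.9]). If finitely many vectors $w_g\in\mathbb R^n$ satisfy $\sum_g\|w_g\|^2\le T$, then for every $u>0$ the convex hull of $\{\pm w_g\}$ can be covered by at most $\exp(C\sqrt T/u)$ balls of radius $u$. This is the cited theorem with covering exponent 2, because $\{\pm w_g\}$ can be covered by $1+2T/u^2$ such balls.

**(F2) Intrinsic matrix Bernstein inequality** [24, Section 7.3]. Let $u_1,\dots,u_n$ be i.i.d. with $\|u\|^2\le b$, $\mathbb Euu^T\preceq I$ and $\mathbb E\|u\|^2\le m$, where $m\ge1$. Then

$$\mathbb E\big\|\widehat{\mathbb E}uu^T-\mathbb Euu^T\big\|_{\rm op}\lesssim\sqrt{\frac{b\log(em)}n}+\frac{b\log(em)}n.$$

For this form, use the variance bound $(b/n)(\mathbb Euu^T+e_1e_1^T)$. Its norm is at most $2b/n$ and its intrinsic dimension is at most $m+1$.

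**(F3) Talagrand's inequality** [25]. For a separable class of functions with $|f|\le b$ and $\mathbb Ef^2\le v$, put $W=\sup_f|(\mathbb E-\widehat{\mathbb E})f|$. With probability at least $1-e^{-u}$,

$$W\le2\mathbb EW+C\big(\sqrt{vu/n}+bu/n\big).$$

**Lemma B.3.** *Let $U$ be an $n\times d$ matrix with squared Frobenius norm $T$. Let the $v_g$ be orthonormal, and let $\dim H_0\le k$ for an integer $k\ge1$. Suppose every $\Delta$ in a set $\mathcal T$ satisfies $\|U\Delta\|\le r$ and has the form $\Delta^0+\sum_g\alpha_gv_g+w$, with $\Delta^0\in H_0$, $\|\alpha\|_1\le s$ and $\|w\|\le\rho$. Then, for a vector $\sigma$ of independent random signs,*

$$\mathbb E\sup_{\Delta\in\mathcal T}|\sigma^TU\Delta|\lesssim r\sqrt k+\sqrt T\big(\rho+s/\sqrt k\big).$$

*Proof.* Let $Q$ project orthogonally onto the span of $UH_0$ and the leading $\min\{k,n\}$ left singular vectors of $U$. Its rank is at most $2k$. The matrix $U'=(I-Q)U$ vanishes on $H_0$. Its Frobenius norm is at most $\sqrt T$ and its operator norm is at most $\sqrt{T/k}$. Now

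$$\sigma^TU\Delta=(Q\sigma)^TU\Delta+\sigma^TU'w+\sigma^T\sum_g\alpha_gU'v_g.$$

The expected suprema of the first two terms are at most $r\sqrt{2k}$ and $\rho\sqrt T$.

The vector in the third term equals $U'\Delta-U'w$, so its norm is at most $r'=r+\rho\sqrt{T/k}$. Also $\sum_g\|U'v_g\|^2\le T$. By (F1) and Dudley's integral, this term contributes at most

$$C\int_0^{r'}\sqrt{s\sqrt T/u}\,du\lesssim\sqrt{s\sqrt T\,r'}\le s\sqrt{T/k}+r'\sqrt k.\qquad∎$$

Define $W(\eta)=\sup_{x\in X_\eta}|(\mathbb E-\widehat{\mathbb E})(\ell_x-\ell_{x^*})|$.

**Lemma B.4.** *If $A\ge1$ and $\eta\ge A\varepsilon D$, then*

$$\mathbb EW(\eta)\lesssim\sqrt{\varepsilon D\bar\eta}+A^{-1/3}\eta .$$

*Proof.* Let $\xi=y-a^Tx^*$. Since $\ell_x-\ell_{x^*}=-2\xi a^T\Delta+(a^T\Delta)^2$, we have $W(\eta)\le2W_1+W_2$, where

$$W_1=\sup_{X_\eta}|(\mathbb E-\widehat{\mathbb E})\,\xi a^T\Delta|,\qquad W_2=\sup_{X_\eta}|\Delta^T(\Sigma-\widehat\Sigma)\Delta|.$$

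*The quadratic term.* Put $\mu=\eta+|p-1|$ and $S=\Sigma+\Pi+\mu I$, with $\Pi$ from Lemma B.1. That lemma, the bound $\|\Delta\|\le2$, and (A.2) when $p>1$ show that $\Delta^TS\Delta\le50\bar\eta$ on $X_\eta$.

The vector $u=S^{-1/2}a$ satisfies $\|u\|^2\le K/\mu$ and $\mathbb Euu^T\preceq I$. Lemma A.3 gives $\mathbb E\|u\|^2\le65K$. By (F2),

$$\mathbb EW_2\lesssim\bar\eta\Big(\sqrt{\varepsilon\Lambda/\mu}+\varepsilon\Lambda/\mu\Big).$$

We claim that $\varepsilon\Lambda/\mu\le A^{-2/3}$. If $D\ge\Lambda$, this follows from $\mu\ge A\varepsilon D$. Otherwise (B.1) forces $p>1$ and $D=(p-1)^{-1/2}$. In that case

$$\mu\ge\eta^{2/3}(p-1)^{1/3}\ge(A\varepsilon)^{2/3},$$

while $\varepsilon\Lambda\le\varepsilon^{2/3}$. This proves the claim.

Consequently $\mathbb EW_2\lesssim A^{-1/3}\bar\eta$, which is the required bound for $p\ge1$. For $p<1$ we have $\mu=\bar\eta$ and $\Lambda\le D$, so also $\mathbb EW_2\lesssim\sqrt{\varepsilon D\bar\eta}$.

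*The linear term.* Let $U$ have rows $\xi_ia_i^T/\sqrt n$. Symmetrization gives

$$\mathbb EW_1\le2n^{-1/2}\,\mathbb E\sup_{X_\eta}|\sigma^TU\Delta|.$$

Because $\mathbb E\xi^2\le1$, the squared Frobenius norm $T$ of $U$ satisfies $\mathbb ET\le K$. Because $\xi^2\le4K$, on $X_\eta$ we have

$$\|U\Delta\|^2\le r^2:=4K(4\bar\eta+W_2),\qquad\mathbb Er^2\lesssim K\bar\eta.$$

Condition on the sample and apply Lemma B.3, with $k=\lceil64D_0\rceil$ and the decomposition of Lemma B.2. Jensen's inequality then gives

$$\mathbb EW_1\lesssim n^{-1/2}\,\mathbb E\big[r\sqrt{D_0}+\sqrt{TD_0\bar\eta}\,\big]\lesssim\sqrt{\varepsilon D_0\bar\eta}.\qquad∎$$

### B.3. Completion of the proof

In normalized units, the middle expression in (7) is

$$Z=(\mathbb E-\widehat{\mathbb E})(\ell_{x_{\mathbf z}}-\ell_{x^*})=[F(x_{\mathbf z})-F(x^*)]+[F_{\mathbf z}(x^*)-F_{\mathbf z}(x_{\mathbf z})].$$

Both brackets are nonnegative. Hence $Z\ge F(x_{\mathbf z})-F(x^*)\ge0$.

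Let $A\ge1$ be a constant to be chosen. For $k=0,1,\dots$ put

$$\eta_k=2^kA\,\Psi(D+t),\qquad u_k=2^k(D+t).$$

On $X_{\eta_k}$, the function $f=\ell_x-\ell_{x^*}$ satisfies $|f|\le4K$ and $\mathbb Ef^2\le16K\|\Delta\|_\Sigma^2\le64K\bar\eta_k$. Moreover $\sum_ke^{-u_k}\le e^{-t}\sum_ke^{-2^k}\le e^{-t}$. By (F3) and Lemma B.4, with probability at least $1-e^{-t}$ we have, for all $k$,

$$W(\eta_k)\lesssim\sqrt{\varepsilon u_k\bar\eta_k}+\varepsilon u_k+A^{-1/3}\eta_k.$$

The definitions give $\varepsilon u_k\le\eta_k/A$ and $(1-p)_+\varepsilon u_k\le(\eta_k/A)^2$. Thus $W(\eta_k)\le CA^{-1/3}\eta_k$. Fix an absolute $A$ for which this is at most $\eta_k/2$.

On this event, let $k$ be the least index with $x_{\mathbf z}\in X_{\eta_k}$. Then

$$F(x_{\mathbf z})-F(x^*)\le Z\le W(\eta_k)\le\eta_k/2.$$

For $k\ge1$ this contradicts minimality. So $k=0$ and $Z\le A\Psi(D+t)$, which proves (7) and the excess-risk statement.

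Finally, (2) gives $\gamma=B\,\mathbb EZ$. Since $\Psi(D+t)\le(1+t)\Psi(D)$, integrating the tail proves (6). ∎

## Appendix C. Proof of Theorem 3.1

Constants now depend only on $p_0$, and $K_0$ is sufficiently large. We use at most one coordinate from each group and set all other feature coordinates to zero. Minimizers vanish on unused coordinates, so we may take $P(x)=\sum_j|x_j|^p$.

For any competitor $x'$, which may depend on the data and on additional randomness,

$$\gamma/B=\mathbb E[F(x_{\mathbf z})-F_{\mathbf z}(x_{\mathbf z})]\ge\min F-\mathbb EF_{\mathbf z}(x'). \tag{C.1}$$

It therefore suffices to prescribe the population minimizers and exhibit a good competitor.

### C.1. Prescribing the minimizers

For $m>0$ and $(1-p)_+\le\zeta\le1$, define

$$q=\zeta m^{p-2},\qquad\theta=(2\zeta+p)m^{p-1},\qquad f(u)=qu^2+|u|^p-\theta u. \tag{C.2}$$

Then $m$ is a global minimizer of $f$. For $p\ge1$ this follows from convexity. For $p<1$ and $s>0$, convexity of $s^{p-1}$ gives $s^{p-1}\ge1+(p-1)(s-1)$. Multiplying by $s$ yields

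$$s^p\ge1+p(s-1)-(1-p)(s-1)^2.$$

Hence $f(ms)-f(m)\ge m^p(\zeta-1+p)(s-1)^2\ge0$ for $s\ge0$. For $u<0$ we have $f(u)>f(0)$. If $p<1$ and $\zeta=1-p$, then $f(m)=f(0)=0$, so both $0$ and $m$ are minimizers.

Choose parameters $(q_j,\theta_j)$ of the form (C.2) for each coordinate, with corresponding functions $f_j$. Let $x^\circ$ be a vector such that $x_j^\circ$ minimizes $f_j$ for every $j$. Suppose that

$$4\|\theta\|^2\le K,\qquad0\le\theta^Tx^\circ\le\tfrac14. \tag{C.3}$$

Give probability $\frac12$ to the *anchor* $(a,y)=(2\theta,\frac12+2\theta^Tx^\circ)$, which is an allowed observation by (C.3). If the other observations contribute $\sum_jq_jx_j^2$ to the risk, then

$$F(x)=\text{const}+2\big(\theta^T(x-x^\circ)\big)^2+\sum_jf_j(x_j). \tag{C.4}$$

In particular, $x^\circ$ minimizes $F$. Below we put $m_0=48^{-1/p}\asymp1$.

### C.2. The terms involving D₀

Let $k=\max\{1,\lfloor c_1D_0\rfloor\}$ for a small constant $c_1$, and let $m=m_0k^{-1/p}$. Since $k\le D_0$, we have $|p-1|\le k^{-2}$ and $\varepsilon k^3\le1$. Also $k^{|p-1|}\le2$, so

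$$m\asymp1/k,\qquad m^{p-1}\asymp1,\qquad m^{p-2}\asymp k.$$

We use coordinates $0,1,\dots,2k$. For coordinate 0, apply (C.2) with $(m_0,1)$ to obtain $(q_0,\theta_0)$. For the others, apply it with $(m,\zeta)$ and call the common quadratic coefficient $q$. There are two cases:

- Case I, for any $p$: $\zeta=k^{-2}$ and $x^\circ=(m_0,m,m,\dots,m,m)$.
- Case II, for $p<1$: $\zeta=1-p$ and $x^\circ=(m_0,m,0,\dots,m,0)$.

In both cases $\theta^Tx^\circ\le12m_0^p=\frac14$ and $\|\theta\|^2\lesssim k$. Thus (C.3) and $2k+1\le G$ hold for small $c_1$ and large $K_0$. Moreover $kq\asymp\zeta k^2\le1$. Choose a constant $C_1\ge\max\{1,q_0+2kq\}$, and put $\pi=C_1/K\le\frac12$.

Besides the anchor, draw with probability $\pi$ a *noise observation*

$$y=0,\qquad a=\pi^{-1/2}\big(\sqrt{q_0}\,e_0+\sigma\sqrt{2kq}\,e_J\big).$$

Here $J$ is uniform on $\{1,\dots,2k\}$ and $\sigma$ is an independent random sign. Put the remaining mass at $(0,0)$. Then $\|a\|^2\le K$ and (C.4) holds.

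Let $T_j$ be the sum of the signs of the noise observations with $J=j$. For $b=1,\dots,k$ let $s_b=-\operatorname{sign}(T_{2b-1}-T_{2b})$, breaking ties by independent fair coins. For $0<\tau\le\frac12$ define

$$x'_0=m_0,\qquad(x'_{2b-1},x'_{2b})=(\bar m+s_b\tau m,\ \bar m-s_b\tau m),$$

where $\bar m=m$ in Case I and $\bar m=m/2$ in Case II. Note that $\theta^Tx'=\theta^Tx^\circ$.

The only part of $F_{\mathbf z}(x)$ that involves the signs is

$$\frac{2\sqrt{2kqq_0}}{n\pi}\,x_0\sum_jT_jx_j.$$

The rest depends only on the types of the observations and the indices $J$, and for fixed $x$ its mean is $F(x)$. Conditionally on these types and indices, $(s_b)$ is uniform on $\{\pm1\}^k$. Hence $x'$ is independent of them, and

$$\mathbb EF_{\mathbf z}(x')=\mathbb EF(x')-\frac{2\sqrt{2kqq_0}\,m_0\tau m}{\nu}\,\mathbb E|T_1-T_2|,\qquad\nu=\frac{n\pi}k=\frac{C_1}{\varepsilon k}\ge1.$$

The variable $T_1-T_2$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$. Its second moment is $\nu$ and its fourth moment is at most $\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|T_1-T_2|\ge\sqrt\nu/2$. By (C.1), for some constant $c_2\in(0,1]$,

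$$\gamma/B\ge c_2\tau\sqrt{\zeta\varepsilon k}-\big(\mathbb EF(x')-\min F\big). \tag{C.5}$$

In Case I, (C.4) and $|p-1|\le\zeta$ give

$$F(x')-\min F=m_0^p\big[2\zeta\tau^2+(1+\tau)^p+(1-\tau)^p-2\big]\le10m_0^p\zeta\tau^2\le\zeta\tau^2.$$

Taking $\tau=\frac12c_2\sqrt{\varepsilon k^3}\le\frac12$ in (C.5) gives $\gamma/B\gtrsim\varepsilon k$.

In Case II take $\tau=\frac12$. Each pair of coordinates is then $(m,0)$ or $(0,m)$, so $x'$ minimizes $F$. Now (C.5) gives $\gamma/B\gtrsim\sqrt{(1-p)\varepsilon k}$.

Since $k\asymp D_0$, one of these distributions has $\gamma\gtrsim B\Psi(D_0)$.

### C.3. The logarithmic term

It remains to prove (a) when $p<1$ and $D=\Lambda>D_0$. By (B.1), in this case $(1-p)^{-1/2}<\Lambda$. Hence

$$1-p\ge\Lambda^{-2}\ge\varepsilon\Lambda. \tag{C.6}$$

Use $k=\lfloor c_3K\rfloor$ coordinates, where $c_3$ is a small constant and $k\ge e^{16}$. For each coordinate apply (C.2) with $(m_0,1-p)$, and take $x^\circ=m_0e_1$. Besides the anchor, give probability $q/K$ to each observation $(\sqrt Ke_j,0)$. Put the remaining mass at $(0,0)$. For small $c_3$, both $kq/K\le\frac12$ and (C.3) hold.

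Let $N_j$ count the occurrences of $(\sqrt Ke_j,0)$. Its mean is $\nu=q/\varepsilon\ge(1-p)/\varepsilon\ge\log k$. The value $F_{\mathbf z}(m_0e_j)$ equals $\varepsilon m_0^2N_j$ plus a term independent of $j$. Since $\min F=\mathbb EF_{\mathbf z}(m_0e_1)$, inequality (C.1) gives

$$\gamma/B\ge\varepsilon m_0^2\,\mathbb E\big(\nu-\min_jN_j\big). \tag{C.7}$$

Put $s=\frac14\sqrt{\nu\log k}$, so that $4\le\sqrt\nu\le s\le\nu/4$. For $0<i<n$, the standard binomial estimate [26, Lemma 4.7.1] gives

$$\Pr(N_1=i)\ge(8i)^{-1/2}e^{-n\,\mathrm{KL}(i/n\,\|\,\nu/n)}\ge(8i)^{-1/2}e^{-2(i-\nu)^2/\nu}.$$

The second step bounds relative entropy by the $\chi^2$ divergence and uses $\nu/n\le\frac12$. The interval $[\nu-2s,\nu-s]$ contains at least $\sqrt\nu/2$ integers. Summing over them gives $\Pr(N_1\le\nu-s)\ge1/(6\sqrt k)$.

Multinomial counts are negatively associated [27]. Therefore

$$\Pr(\min_jN_j>\nu-s)\le\prod_j\Pr(N_j>\nu-s)\le e^{-\sqrt k/6}\le\tfrac12.$$

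The minimum is also at most the average of the $N_j$, whose variance is at most $\nu/k$. It follows that

$$\mathbb E(\nu-\min_jN_j)\ge s/2-\sqrt{\nu/k}\ge s/4.$$

Since $\log k\asymp\Lambda$, (C.7) gives $\gamma/B\gtrsim\sqrt{(1-p)\varepsilon\Lambda}$. By (C.6), the last expression is at least $\Psi(\Lambda)/2$. This proves (a).

### C.4. Uniform stability

Let $\alpha=8^{1/p}$, so that $2\alpha^2\le K$. Take $n-1$ copies of $((\alpha,\alpha),1)$ and one observation $(\sqrt Ke_1,0)$. With $u=x_1+x_2$, the objective is

$$\tfrac{n-1}n(1-\alpha u)^2+\varepsilon x_1^2+|x_1|^p+|x_2|^p.$$

Its value at $(0,1/\alpha)$ is $1/8$, so every minimizer has $u\ge1/(2\alpha)$. Replacing the last observation by $(\sqrt Ke_2,0)$ exchanges the roles of the two coordinates. We test at $(\sqrt Ke_1,0)$.

For $p\le1$, comparison with $(0,u)$ shows that every minimizer has $x_1=0$. The replacement thus changes the test loss from zero to at least $K/(4\alpha^2)$.

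For $p>1$ the minimizer is unique. Comparison with $(0,u)$ and with $(x_2,x_1)$ shows that $0\le x_1\le x_2$. The test loss changes by $Ku(x_2-x_1)$. If $x_1\le u/4$, this is at least $Ku^2/2$. Otherwise, stationarity and concavity give

$$2\varepsilon x_1=p(x_2^{p-1}-x_1^{p-1})\le p(p-1)x_1^{p-2}(x_2-x_1).$$

Since $u/4<x_1\le1$, we get $x_2-x_1\ge\varepsilon(u/4)^2/(p-1)$. Multiplying by $B$ proves (b). ∎
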